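# A Short Proof of Finite Termination for Dynamic Bundle Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic bundle methods minimize a Lagrangian dual function while dualizing only a changing subset of the constraints. Belloni and Sagastizábal showed that their method stops finitely when the primal ground set is finite, the descent parameter equals one and active cuts are never discarded. We give a short, self-contained proof that uses no asymptotic convergence theory. It assumes that the dual function is bounded below, that the prox-parameter is constant along consecutive null steps and bounded above at serious steps, and that separation eventually returns nothing at serious steps. These conditions follow from the original ones. An example shows that the last condition cannot be omitted, but a small change in the rule for dropping constraints makes it unnecessary.

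## 1. Introduction

We are concerned with problems of the form

$$
\max\{\,C(p):\ p\in\mathcal Q,\ \ g_j(p)\le 0\ \text{ for } j\in L:=\{1,\dots,n\}\,\},\tag{1}
$$

where $\mathcal Q\subset\mathbb R^{m_p}$ is finite and nonempty, and $C$ and the $g_j$ are arbitrary real-valued functions. Relaxing the inequalities leads to the polyhedral dual problem

$$
\min_{x\in\mathbb R^n_{\ge0}} f(x),\qquad f(x):=\max_{p\in\mathcal Q}a_p(x),\qquad a_p(x):=C(p)-\langle g(p),x\rangle .\tag{2}
$$

In combinatorial applications $n$ is often too large for (2) to be handled directly. Relax-and-Cut methods [Luc92, EGM94] therefore let only a working set of multipliers be nonzero, and revise this set by separation. Bundle versions were developed by Helmberg [Hel01], by Belloni and Sagastizábal [BS04, BS09] and, for inexact oracles, by Kiwiel [Kiw10].

Our subject is the finite termination theorem [BS04, Theorem 13]. Statement numbers and comparisons refer to that manuscript, not to its journal revision [BS09]. The proof given there follows the two-stage plan of [Kiw85, Ch. 2.6]. It first shows that the stability centers of a run with infinitely many serious steps converge to a dual solution. It then uses an auxiliary quadratic program, and an identification of the cuts active at the limit, to reach a contradiction.

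We replace both stages by one observation. Label each serious step by its active cuts and the support of its iterate. *If one label occurs with two different function values, then every serious step with that label decreases $f$ by at least a fixed amount.* There are finitely many labels, so a function that is bounded below can decrease only finitely often. The argument involves neither the working sets nor the separation procedure. It requires no limit point, no dual solution and no subdifferential calculus.

Several ingredients are classical. Finite termination of bundle methods with a fixed set of variables goes back to Kiwiel [Kiw83, Kiw85] and Ruszczyński [Rus86]. Our treatment of null steps is the standard one, also used in [BS04]. For the proximal point method applied to one fixed polyhedral function, finite termination is well known [Roc76, Fer91, Ber15]. The principle behind it is that a polyhedral function cannot have arbitrarily small nonzero slopes of steepest descent, and the auxiliary program in [BS04] relies on the same principle. Our Lemma 4 is an elementary form of it, in which the required bound on the slope is read off from two iterates. Pairing trial points that lie on a common piece is also used by Lin and Zhang [LZ26], to obtain rates along null steps. What we contribute is the direct argument for serious steps, which is unaffected by changes of the feasible set.

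Section 2 describes the oracles and Section 3 states the algorithm. The theorem is proved in Section 4. Section 5 treats optimality of the output and the role of the separation hypothesis, and Section 6 concludes. The only outside result we use is the Karush–Kuhn–Tucker (KKT) theorem for convex quadratic programs.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. For $x\in\mathbb R^n_{\ge0}$ and $J\subseteq L$, we set

$$
\operatorname{supp}x:=\{j:x_j>0\},\qquad X(J):=\{x\in\mathbb R^n_{\ge0}:\operatorname{supp}x\subseteq J\}.
$$

## 2. Primal and dual information

The *dual oracle* receives $x\ge0$ and returns some $p\in\mathcal Q$ with $a_p(x)=f(x)$. When $x\in X(J)$, this computation involves only the constraints in $J$. The affine function $a_p$, called a *cut*, is nevertheless a minorant of $f$ on the whole space.

The *separation oracle* receives $p$ and $J\subseteq L$. It returns a set $SepOr(p,J)\subseteq L\setminus J$ of indices of constraints violated by $p$. We call it *exact* if

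$$
SepOr(p,J)=\emptyset\quad\Longrightarrow\quad g_j(p)\le0\ \text{ for all } j\in L\setminus J.\tag{3}
$$

Exactness is assumed in [BS04, Theorem 13]. We need it only in Section 5.

## 3. The algorithm

### 3.1. Statement

At iteration $\ell$ the method holds a stability center $\hat x^\ell$, a working set $J_\ell$ and a bundle $\mathcal B_\ell\subseteq\mathcal Q$. The bundle defines the model $\check f_\ell:=\max_{p\in\mathcal B_\ell}a_p\le f$.

**Algorithm 1** (dynamic bundle method, exact descent test, no aggregation).

**Initialization.** Take $tol\ge0$ and $x^0\in\mathbb R^n_{\ge0}$, and let $p^0$ be the answer of the dual oracle at $x^0$. Set $\hat x^1=x^0$, $J_1=\operatorname{supp}x^0$, $\mathcal B_1=\{p^0\}$ and $\ell=1$.

**Step 1 (Trial point).** Choose $\mu_\ell>0$ and find the solution $x^\ell$ of

$$
v_\ell:=\min_{x\in X(J_\ell)}\Big\{\check f_\ell(x)+\frac{\mu_\ell}{2}|x-\hat x^\ell|^2\Big\}.\tag{4}
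$$

Let $(\alpha^\ell_p)_{p\in\mathcal B_\ell}$ be KKT multipliers of the constraints $t\ge a_p(x)$ in the epigraph form of (4). Set

$$
\mathcal A_\ell:=\{p\in\mathcal B_\ell:\alpha^\ell_p>0\},\qquad \delta_\ell:=f(\hat x^\ell)-\check f_\ell(x^\ell).
$$

**Step 2 (Dual oracle).** Obtain $p^\ell\in\mathcal Q$ with $a_{p^\ell}(x^\ell)=f(x^\ell)$.

**Step 3 (Descent and separation).** If $f(x^\ell)\le f(\hat x^\ell)-\delta_\ell$, the step is *serious*: set $\hat x^{\ell+1}=x^\ell$ and $H_\ell=\operatorname{supp}x^\ell$. Otherwise the step is *null*: set $\hat x^{\ell+1}=\hat x^\ell$ and $H_\ell=J_\ell$. In both cases let

$$
I_\ell:=\bigcup_{p\in\mathcal A_\ell}SepOr(p,H_\ell),\qquad J_{\ell+1}:=H_\ell\cup I_\ell .
$$

**Step 4 (Termination).** Stop if $\delta_\ell\le tol$ and $I_\ell=\emptyset$.

**Step 5 (Selection).** Choose $\mathcal B_{\ell+1}$ with $\mathcal A_\ell\cup\{p^\ell\}\subseteq\mathcal B_{\ell+1}\subseteq\mathcal B_\ell\cup\{p^\ell\}$. Increase $\ell$ by one and return to Step 1. □

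Every run of [BS04, Algorithm 4] with $m=1$ and $\hat{\mathcal B}_\ell=\emptyset$ for all $\ell$ is a run of Algorithm 1. The differences are notational:

- A cut is stored there as a pair $(e_i,s^i)$, which represents the function $f(\hat x)-e_i+\langle s^i,x-\hat x\rangle=a_{p^i}(x)$. We store $p^i$, and we merge repeated cuts by adding their multipliers.
- The condition $\hat{\mathcal B}_\ell=\emptyset$ says that no active cut is deleted, as in our Step 5.
- We index centers by iterations instead of by serious steps.

Our multipliers are those of the subproblem itself, which is (12) in [BS04]. We do not use the dual form (13) displayed there, which is derived for the bound $d_J\ge0$ on the step instead of $\hat x_J+d_J\ge0$.

### 3.2. Optimality conditions for the subproblem

The multipliers $\alpha^\ell_p$ are nonnegative and sum to one. The corresponding average of the cuts and its gradient are

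$$
\bar a_\ell:=\sum_{p\in\mathcal A_\ell}\alpha^\ell_p\,a_p,\qquad \hat s^\ell:=\nabla\bar a_\ell=-\sum_{p\in\mathcal A_\ell}\alpha^\ell_p\,g(p).
$$

**Lemma 2.** *The following hold at every iteration.*

*(i) $a_p(x^\ell)=\check f_\ell(x^\ell)$ for all $p\in\mathcal A_\ell$.*

*(ii) $\hat s^\ell_j\ge\mu_\ell(\hat x^\ell_j-x^\ell_j)$ for $j\in J_\ell$, with equality for $j\in\operatorname{supp}x^\ell$. Hence $x^\ell$ is the unique minimizer of $\bar a_\ell+\frac{\mu_\ell}{2}|\cdot-\hat x^\ell|^2$ on $X(J_\ell)$, and the minimum value is $v_\ell$.*

*(iii) $\delta_\ell\ge\frac{\mu_\ell}{2}|x^\ell-\hat x^\ell|^2$.*

*(iv) The step is serious if and only if $f(x^\ell)=\check f_\ell(x^\ell)$, and in that case $f(\hat x^{\ell+1})=f(\hat x^\ell)-\delta_\ell$.*

*Proof.* Item (i) and the first sentence of (ii) are the KKT conditions of (4). The second sentence of (ii) follows from strict convexity and (i). By construction $\hat x^\ell\in X(J_\ell)$, so $v_\ell\le\check f_\ell(\hat x^\ell)\le f(\hat x^\ell)$, which is (iii). Finally, the descent test reads $f(x^\ell)\le\check f_\ell(x^\ell)$, and the reverse inequality always holds. □

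In particular, the values $f(\hat x^\ell)$ never increase.

## 4. Finite termination

### 4.1. Null steps

**Lemma 3.** *Suppose that $\mu_{\ell+1}=\mu_\ell$ whenever steps $\ell$ and $\ell+1$ are both null. Then there cannot be infinitely many consecutive null steps.*

*Proof.* Suppose there are. Along these steps the center $\hat x$ and the parameter $\mu$ are fixed. The sets $J_\ell$ can only grow, so they too are eventually fixed. From then on $v_\ell$ depends only on the subset $\mathcal B_\ell$ of $\mathcal Q$, and so takes finitely many values.

We obtain a contradiction by showing that $v_{\ell+1}>v_\ell$ for all such $\ell$. Put $r:=\frac\mu2|\cdot-\hat x|^2$. If $x^{\ell+1}\ne x^\ell$, then $\mathcal A_\ell\subseteq\mathcal B_{\ell+1}$ and Lemma 2(ii) give

$$
v_{\ell+1}\ge\bar a_\ell(x^{\ell+1})+r(x^{\ell+1})>v_\ell .
$$

If $x^{\ell+1}=x^\ell$, then $p^\ell\in\mathcal B_{\ell+1}$ and Lemma 2(iv) give

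$$
v_{\ell+1}\ge f(x^\ell)+r(x^\ell)>\check f_\ell(x^\ell)+r(x^\ell)=v_\ell.\qquad\square
$$

### 4.2. Serious steps

**Lemma 4.** *Suppose that $f$ is bounded below on $\mathbb R^n_{\ge0}$ and that $\mu_\ell\le\mu_{\max}$ at serious steps. Then only finitely many serious steps have $\delta_\ell>0$.*

*Proof.* Suppose infinitely many do. The label $(\mathcal A_\ell,\operatorname{supp}x^\ell)$ takes finitely many values, so it equals one pair $(\mathcal A,S)$ on an infinite set $\Lambda$ of these steps. Let $y$ and $z$ be the iterates produced by the first and second steps in $\Lambda$. Then $f(y)>f(z)$.

By Lemma 2(i) and (iv), every cut $a_p$ with $p\in\mathcal A$ agrees with $f$ at both $y$ and $z$. Hence so does $\bar a_\ell$, for *every* $\ell\in\Lambda$. Moreover, $y-z$ vanishes outside $S$, and on $S$ the inequality in Lemma 2(ii) is an equality. Therefore, for all $\ell\in\Lambda$,

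$$
0<f(y)-f(z)=\langle\hat s^\ell,y-z\rangle=\mu_\ell\langle\hat x^\ell-x^\ell,y-z\rangle\le\sqrt{2\mu_{\max}\delta_\ell}\;|y-z|,
$$

where the last step uses the Cauchy–Schwarz inequality and Lemma 2(iii). Since $y$ and $z$ are fixed, $\delta_\ell$ is bounded away from zero on $\Lambda$. Lemma 2(iv) then gives $f(\hat x^\ell)\to-\infty$, a contradiction. □

### 4.3. The main result

**Theorem 5.** *Let $\mathcal Q$ be finite, and apply Algorithm 1 with any $tol\ge0$. Suppose that*

*(a) $f$ is bounded below on $\mathbb R^n_{\ge0}$;*

*(b) $\mu_{\ell+1}=\mu_\ell$ whenever steps $\ell$ and $\ell+1$ are both null, and $\mu_\ell\le\mu_{\max}$ at serious steps;*

*(c) $I_\ell=\emptyset$ at all but finitely many serious steps.*

*Then the algorithm stops after finitely many iterations.*

*Proof.* By Lemma 3, an infinite run contains infinitely many serious steps. By Lemma 4 and (c), one of them has $\delta_\ell=0$ and $I_\ell=\emptyset$. The algorithm stops at that step. □

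Theorem 5 contains [BS04, Theorem 13]. That paper assumes throughout that (1) has a strictly feasible point. Any feasible point $p$ already gives $f\ge a_p\ge C(p)$ on $\mathbb R^n_{\ge0}$, which is (a). Conditions (b) and (c) are among the hypotheses of that theorem. Its other hypotheses, a positive lower bound $\mu_{\min}$ and exact separation, have not been used.

## 5. Primal results and the role of separation

### 5.1. Optimality of the output

With $tol=0$, termination means that $\delta_\ell=0$ and $I_\ell=\emptyset$. For completeness we prove that the output is then optimal, as in [BS04, Lemma 12].

**Lemma 6.** *Suppose that (3) holds, $\delta_\ell=0$ and $I_\ell=\emptyset$. Then step $\ell$ is serious, $\hat s^\ell\ge0$, $\langle\hat s^\ell,x^\ell\rangle=0$, and $x^\ell$ solves (2). If $C$ and $g$ are also affine, then $\hat\pi:=\sum_{p\in\mathcal A_\ell}\alpha^\ell_p\,p$ solves*

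$$
\max\{\,C(p):\ p\in\operatorname{conv}\mathcal Q,\ g(p)\le0\,\}.\tag{5}
$$

*Proof.* Lemma 2(iii) gives $x^\ell=\hat x^\ell$. Thus $\bar a_\ell(x^\ell)=\check f_\ell(x^\ell)=f(x^\ell)$, and the step is serious.

By Lemma 2(ii), $\hat s^\ell_j\ge0$ for $j\in J_\ell$, with equality on $\operatorname{supp}x^\ell$. If $j\notin J_\ell$, then $j\notin H_\ell$, so (3) gives $g_j(p)\le0$ for all $p\in\mathcal A_\ell$, and again $\hat s^\ell_j\ge0$. Hence $\hat s^\ell\ge0$ and $\langle\hat s^\ell,x^\ell\rangle=0$. It follows that, for every $x\ge0$,

$$
f(x)\ge\bar a_\ell(x)=f(x^\ell)+\langle\hat s^\ell,x\rangle\ge f(x^\ell).
$$

In the affine case, $g(\hat\pi)=-\hat s^\ell\le0$ and $C(\hat\pi)=\bar a_\ell(0)=f(x^\ell)$. Any $p$ feasible in (5) is a convex combination of points of $\mathcal Q$, so

$$
C(p)\le C(p)-\langle g(p),x^\ell\rangle\le f(x^\ell)=C(\hat\pi).\qquad\square
$$

Assumption 11 of [BS04] requires that $C$ and $g$ be affine and that solutions of (5) solve (1). Under that assumption, $\hat\pi$ solves (1).

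### 5.2. The separation hypothesis

Condition (c) concerns the run and not just the data. It cannot be deleted from Theorem 5.

**Example 7.** Let $\mathcal Q=\{-1,1\}$, $C(p)=p$, $g_1(p)=p$ and $g_2(p)=2p-1$. Use an exact separation oracle and $tol=0$. The point $p=-1$ is strictly feasible, and

$$
f(x)=\max\{1-x_1-x_2,\ -1+x_1+3x_2\}.
$$

Averaging the two cuts gives $f(x)\ge x_2$, and $f(x_1,0)=|x_1-1|$. So $(1,0)$ is the only dual solution.

Suppose Algorithm 1 stops at iteration $\ell$. By Lemma 6 the step is serious, $x^\ell=(1,0)$ and $\hat s^\ell_1=0$. Hence $H_\ell=\{1\}$, and both points of $\mathcal Q$ have multiplier $1/2$. Since $g_2(1)>0$, we get $2\in I_\ell$, a contradiction. No run stops, whatever the prox-parameters. □

The obstruction is that indices are dropped at serious steps that make no progress. Lemma 4 shows that there is no other.

**Corollary 8.** *Modify Step 3 by taking $H_\ell=J_\ell$ at serious steps with $\delta_\ell=0$. If $\mathcal Q$ is finite and conditions (a) and (b) of Theorem 5 hold, the modified algorithm stops after finitely many iterations. Lemma 6 remains valid for it.*

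*Proof.* The proofs of Lemmas 2, 3, 4 and 6 use the definition of $H_\ell$ only through two facts: $\operatorname{supp}\hat x^{\ell+1}\subseteq H_\ell\subseteq J_\ell$, and $H_\ell=J_\ell$ at null steps. Both still hold.

In an infinite run, Lemma 4 gives $H_\ell=J_\ell$ for all large $\ell$. Then $J_{\ell+1}$ is the disjoint union of $J_\ell$ and $I_\ell$. Since $L$ is finite, $I_\ell=\emptyset$ for all large $\ell$. Thus (c) holds, and the proof of Theorem 5 applies. □

## 6. Concluding remarks

For finite $\mathcal Q$, with descent parameter one and all active cuts retained, termination under conditions (a)–(c) rests on two counting arguments. Once the working set has settled, a string of null steps cannot revisit a bundle. A label cannot recur at infinitely many serious steps that decrease $f$. Separation enters only through the stopping test, which is why the change in Corollary 8 suffices to remove condition (c).

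Both arguments need $\mathcal Q$ to be finite, and Lemma 4 needs the model to be exact at serious steps. We have neither used nor reproved the asymptotic results of [BS04, Section 5], which concern nonpolyhedral dual functions, aggregation and $m<1$.
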